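# The checkpoints of gradient descent on a two-layer network match every low-degree learning algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

What a network learns in the Neural Tangent Kernel (NTK) regime is known for every target function. Beyond that regime, guarantees have been obtained one class of targets at a time. Nichani, Bai and Lee used the first two terms of the network's Taylor expansion to learn low-degree plus sparse polynomials, and asked whether the higher-order terms can also be used. We determine what all of the terms together can learn.

We run a constant number of steps of gradient descent, with weight decay and random step sizes, on a Gaussian-initialized two-layer network of polynomial width. We then fit a linear combination of the checkpoints on polylogarithmically many held-out samples. Up to $o(1)$, the test error is at most that of the best constant-degree polynomial learning algorithm with the same number of training samples, even one that knows the data distribution up to a rotation. The target needs no structure, and the inputs need only be nearly orthogonal. Conversely, combinations of checkpoints with polynomially bounded coefficients compute nothing beyond such algorithms. In particular, this one procedure learns a dense degree-$k$ polynomial plus a sparse polynomial of any degree with the optimal sample exponent $k$. It also learns hierarchical targets with $d^\kappa$ degree-$k$ features, for any $\kappa<1$, with exponent $k+\kappa$.

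## 1 Introduction

A central goal of deep learning theory is to say what a network trained by gradient descent learns from $n$ samples in dimension $d$. In the NTK regime [15], where the network stays close to its linearization, the answer is known. For $d^k\ll n\ll d^{k+1}$ it learns the degree-$k$ projection of the target and nothing more [12].

Networks can do better once they leave this regime. Bai and Lee [4] showed that the quadratic Taylor term learns sparse polynomials of degree $k+1$ from about $d^k$ samples. Nichani, Bai and Lee [22] designed regularizers under which the linear term learns a dense degree-$k$ polynomial at the same time. Later work treats multi-index and hierarchical models, with a training procedure adapted to each. These results give no counterpart of the NTK theorem, which covers all targets at once.

> **Q: What can the full Taylor expansion of a two-layer network learn? Can one training procedure be as sample-efficient, on every target, as algorithms designed for that target?**

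### 1.1 Motivation

**A benchmark for all targets.** Gradient descent from a Gaussian initialization commutes with rotations of the input [21]. A fair competitor may therefore know the data distribution up to a rotation. We restrict its computation in a way that is standard in high-dimensional statistics [19, 24]: its prediction must be a bounded-degree polynomial of the training set and the test point. This allows label transformations, moment tensors, a bounded number of power iterations, and compositions of these.

By invariant theory, such learners reduce to sums of products of inner products, indexed by connected graphs. A kernel smoother such as $\sum_i y_i(x_i^Tx)^3$ uses a single sample vertex. Spectral methods use cycles such as $\sum_{i,j}y_iy_j(x^Tx_i)(x_i^Tx_j)(x_j^Tx)$. General tensor contractions use arbitrary graphs.

> **Goal #1: Express every connected graph through the higher-order terms of the network.**

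**Reaching the higher-order terms.** Suppose the gradient moves each neuron by about $\varepsilon$. The $\ell$-th Taylor term has size $\varepsilon^\ell$, so at width $m$ it exceeds the sampling fluctuations once $\varepsilon\gg m^{-1/(2\ell)}$. It is still hidden by the terms of lower order. The linear term is removed by random signs in [4] and controlled by regularizers in [22]. We need to control every order, without changing the loss.

> **Goal #2: Cancel the lower-order terms using only the iterates of ordinary gradient descent.**

### 1.2 Our Contributions

Theorem 1 states that a linear readout of the checkpoints of one gradient descent run attains the low-degree benchmark on every distribution with nearly orthogonal inputs. Theorem 2 identifies the span of the checkpoints with the rotation-invariant low-degree learners, in both directions. For Goal #1, we show that reusing the batch lets many gradient steps act on one sample, and that these repeated visits can build any graph. For Goal #2, we show that almost every step size schedule already produces everything that any schedule could.

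Section 2 gives the setup, and Section 3 the main theorem and its limitations. Section 4 outlines the proof, and Section 5 derives two sample complexity bounds. Complete proofs are in the appendices.

### 1.3 Related Work

Higher-order expansions of wide networks appear in [4, 10, 14]. Two-layer networks learn multi-index polynomials under nondegeneracy conditions [8, 31], and single-index models at near-optimal rates [6, 18]. That batch reuse transforms the labels was observed in [9, 18], and our use of repeated samples extends that idea. Nonlinear features have been learned by three-layer networks [11, 28] and by spectral methods [26, 30].

The closest results in spirit are the universality theorems of [2, 3]. They emulate any efficient learner, a larger class than ours, but build that learner into the architecture and the initial weights. Abbe and Boix-Adserà [1] asked what remains true for regular architectures and initializations. They proved lower bounds from symmetry and characterized weak learnability. We use a fully connected network with i.i.d. weights that does not depend on the competitor, and we compare test errors at equal sample size.

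Graph expansions of invariant polynomials are developed in [17]. For random matrix inputs, first-order methods are described by the tree-shaped graphs [16], and these are optimal among constant-degree estimators in rank-one matrix estimation [19]. Our theorem produces all connected graphs, for each fixed dataset. Combining checkpoints is known in practice as snapshot ensembling [13].

## 2 Preliminaries

### 2.1 Problem Setup

The training set $\mathcal D=\{(x_i,y_i)\}_{i\in[n]}$ is drawn i.i.d. from a distribution $\mu$ on $\mathbb R^d\times\mathbb R$. The test error of $h$ is $R_\mu(h)=\mathbb E_\mu(h(x)-y)^2$. One arbitrary integer $D\ge3$ controls both the data and the competitor.

**Assumption 1 (Data).** We have $n\le d^D$ and $\mathbb Ey^4\le D$. For independent inputs $x,x'$,
$$\mathbb P\big(|\|x\|^2/d-1|>d^{-1/D}\big)+\mathbb P\big(|x^Tx'|/d>d^{-1/D}\big)\le d^{-2D-1}.$$

For large $d$, the input condition holds for the standard Gaussian, the sphere of radius $\sqrt d$, and the hypercube. Rotational invariance is not required.

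**Assumption 2 (Activation).** For some $c>0$, $\sigma$ extends to a bounded holomorphic function on $\{|\mathrm{Im}\,z|<c(1+|\mathrm{Re}\,z|)\}$. Also, $\sigma^{(k)}(0)\ne0$ for all $k\ge0$.

The shifted sigmoid $1/(1+e^{a-z})$ used in [22] satisfies this for all but countably many $a$.

The network has a small fixed second layer, and the loss is the square loss with weight decay:
$$f(x;W,b)=b+\frac1{m^2}\sum_{r=1}^m\sigma(w_r^Tx),\qquad L_\lambda=\frac1{2n}\sum_{i=1}^n\big(f(x_i;W,b)-y_i\big)^2+\frac\lambda2\|W\|_F^2.$$
We initialize $w_r^0\sim\mathcal N(0,I/d)$ independently and $b^0=\bar y-1$, where $\bar y$ is the mean training label.

**Notation.** For a test point $x$, put $x_0=x$, $u_i=x_i/\sqrt d$ and $K_{ij}=u_i^Tu_j$. The pair $(\mathcal D,x)$ is *good* if $|y_i|\le d^D$ for $i\in[n]$ and $|K_{ij}-\delta_{ij}|\le d^{-1/D}$ for $0\le i,j\le n$. The symbols $O(\cdot)$ and $\lesssim$ hide constants that may depend on $D$, $\sigma$ and the step sizes, but not on $d,n,m$ or the data.

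### 2.2 Low-Degree Learners

**Definition 1.** $\mathcal P_D$ is the set of polynomials $p(\mathcal D;x)$ of total degree at most $D$ in the inputs, the labels and the test point, such that $|p|\le d^D$ whenever all $\|x_i\|,|y_i|,\|x\|\le1$. The subset $\mathcal P_D^{\rm inv}$ consists of those unchanged by permuting the samples and by applying one orthogonal matrix to all inputs.

The size condition says that the coefficients are polynomially bounded. Let $O$ be a Haar orthogonal matrix and $\mu_O$ the law of $(Ox,y)$. The *low-degree error* is
$$\mathrm{LD}_D(\mu,n)=\inf_{p\in\mathcal P_D}\ \mathbb E_O\,\mathbb E_{\mathcal D\sim\mu_O^n}\,R_{\mu_O}\big(p(\mathcal D;\cdot)\big).$$
The polynomial $p$ may depend on $\mu$ in any way. Only the rotation is hidden from it.

## 3 Main Theorem

A *schedule* is a vector $(\eta_t,\eta_t')_{t\le T}\in(0,1)^{2T}$. We run full-batch gradient descent,
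$$W^t=W^{t-1}-\frac{\eta_t}{\lambda}\nabla_WL_\lambda(W^{t-1},b^{t-1}),\qquad b^t=b^{t-1}-\eta_t'\nabla_bL_\lambda(W^{t-1},b^{t-1}),$$
and record the *checkpoints* $g_t(x)=\frac1m\sum_r\sigma(x^Tw_r^t)$ for $t\in[T]$.

We then draw $N=\lceil\log^3d\rceil$ further samples and clip their labels to $[-\Lambda,\Lambda]$, where $\Lambda=\log d$. We regress these labels on $g_1,\dots,g_T$ by minimum-norm least squares. The predictor $\hat f$ is the fitted function, clipped to $[-\Lambda,\Lambda]$. Before clipping, it is a two-layer network of width $mT$.

**Theorem 1.** *Let $\sigma$ satisfy Assumption 2 and let $D\ge3$. There are constants $T,C_0,C$, depending only on $D$ and $\sigma$, such that the following holds for Lebesgue-almost every schedule and all sufficiently large $d$. If $m\ge d^C$ and $\lambda=d^{C_0+1}/(m^2n)$, then for every $\mu$ and $n$ satisfying Assumption 1,*
$$\mathbb E\,R_\mu(\hat f)\ \le\ \mathbb E_{\mathcal D}\inf_{p\in\mathcal P_D^{\rm inv}}R_\mu\big(p(\mathcal D;\cdot)\big)+O\Big(\frac1{\log d}\Big)\ \le\ \mathrm{LD}_D(\mu,n)+O\Big(\frac1{\log d}\Big).$$

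In the first bound, the competitor may even be chosen after seeing $\mathcal D$. The theorem rests on the following description of the checkpoints.

**Theorem 2.** *Use the parameters of Theorem 1 and fix a training set with $n\le d^D$. With probability at least $1-1/d$ over $W^0$, both of the following hold.*

*(a) For every $p\in\mathcal P_D^{\rm inv}$ there is $c\in\mathbb R^T$ with $\|c\|\le d^C$ such that*
$$\Big|\sum_{t}c_tg_t(x)-p(\mathcal D;x)\Big|\le\frac1d\quad\text{whenever }(\mathcal D,x)\text{ is good}.\tag{1}$$

*(b) For every constant $B$ there is a constant $D'$ with the following property. If $m\ge d^{D'}$, then every $c$ with $\|c\|\le d^B$ satisfies (1) for some $p\in\mathcal P_{D'}^{\rm inv}$ that does not depend on the data.*

**Remark 1.** The procedure runs in polynomial time and uses nothing about $\mu$ except $D$. The step sizes can be drawn i.i.d. uniformly, or as an arbitrarily small random perturbation of any given schedule. If $m\ge d^{2C}$, the outer weights $c_t/m$ in (1) are at most $m^{-1/2}$, their size in the NTK parametrization.

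**Remark 2 (Limitations).** The guarantee concerns the readout of the checkpoints, and we claim nothing about the last iterate. As in [4, 22], the gradient moves each neuron by a vanishing amount, which is nevertheless much larger than $m^{-1/2}$. The constants are large and not explicit, and the threshold for $d$ depends on the schedule. The benchmark has constant degree, so it does not contain all polynomial-time algorithms. For instance, in Section 5 it loses a factor $d^\delta$ relative to spectral methods.

## 4 Proof Sketch

### 4.1 Taylor Expansion

Put $\varepsilon=d/(\lambda m^2n)=d^{-C_0}$, $\Gamma=d^{2D}$ and $\tilde y_i=y_i-\bar y$. We always have $\varepsilon\Gamma\le1/d$.

A *path* is any sequence $\omega=((s_0,q_0),\dots,(s_t,q_t))$ in $(0,\infty)^2$ with $t\ge1$ and $s_0=q_0=1$. It defines an idealized neuron and its mean output. Starting from $\xi^0\sim\mathcal N(0,I_d)$, set
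$$\xi^j=\xi^{j-1}+\varepsilon(s_j-s_{j-1})\sum_{i=1}^n(\tilde y_i+q_{j-1})\,\sigma'\Big(\frac{u_i^T\xi^{j-1}}{s_{j-1}}\Big)u_i,\qquad F_\omega=\mathbb E\,\sigma\Big(\frac{u_0^T\xi^t}{s_t}\Big).\tag{2}$$
A schedule gives the path $s_t=\prod_{j\le t}(1-\eta_j)^{-1}$, $q_t=\prod_{j\le t}(1-\eta_j')$. We write $\omega_t$ for its first $t$ steps. These paths are monotone, but the proof also uses paths that no schedule can follow.

**Lemma 1 (Coupling).** *Fix $\mathcal D$. With probability at least $1-1/d$, we have $|g_t(x)-F_{\omega_t}|\lesssim d^{3/2}m^{-1/2}$ for all $t\le T$ and all good $(\mathcal D,x)$.*

Let $P$ be a function of a symmetric matrix $(K_{ab})_{0\le a,b\le v}$ and of labels $y_1,\dots,y_v$. With $i_0=0$, write
$$[P]=\sum_{i_1,\dots,i_v\in[n]\text{ distinct}}P\big((K_{i_ai_b})_{a,b},(\tilde y_{i_a})_a\big).$$
Fix integers $L,M$. For $\ell\le L$, the coefficient $F_\omega^{(\ell)}$ of $\varepsilon^\ell$ in $F_\omega$ is a sum of such brackets. Its *jet* $JF_\omega^{(\ell)}$ is obtained by replacing each $P$ with its Taylor polynomial of degree less than $M$ at $K=I$. Jets lie in a finite-dimensional space that does not depend on $d$ or $n$. Appendix A.1 gives the formal definition.

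**Lemma 2 (Expansion).** *For each fixed path, on good data and for $\ell\le L$,*
$$F_\omega=\sum_{j\le L}\varepsilon^jF^{(j)}_\omega+O\big((\varepsilon\Gamma)^{L+1}\big),\qquad|F_\omega^{(\ell)}|\lesssim\Gamma^\ell,\qquad|F^{(\ell)}_\omega-JF^{(\ell)}_\omega|\lesssim\Gamma^Ld^{-M/D}.$$
*On paths of a given length, the map $\omega\mapsto JF_\omega^{(\ell)}$ is real analytic.*

### 4.2 Expressivity

A *diagram* $G$ is a multigraph on $\{0,\dots,v\}$, with self-loops allowed, together with exponents $k_1,\dots,k_v\ge0$. Its monomial is $P_G=\prod_ay_a^{k_a}\prod_{ab\in G}K_{ab}$.

**Lemma 3 (Connected diagrams suffice).** *There are a constant $A$ and a finite set $\mathcal G$ of connected diagrams, depending only on $D$, with the following property. On good data, every $p\in\mathcal P_D^{\rm inv}$ equals $\sum_{G\in\mathcal G}\gamma_G[P_G]$, where $|\gamma_G|\le d^A$ and $\gamma_G$ does not depend on $x$. Each $G\in\mathcal G$ has $v\le D$ and $\sum_ak_a\le D$.*

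Let $z_i=u_i^T\xi$, and let $\partial_i$ be the derivative in $\xi$ along $u_i$, so that $\partial_iz_j=K_{ij}$. To first order, a gradient step acts on functions of $\xi$ as a *field*
$$X=\sum_{i=1}^n\big(\tilde y_i\,\phi(z_i)+\phi^\circ(z_i)\big)\partial_i.$$
A *word* of length $\ell$ is $\mathbb E[X_\ell\cdots X_1h(z_0)]$, where $\xi\sim\mathcal N(0,I_d)$. Let $\mathcal W_\ell$ be the span of the jets of the words with
$$h(z)=e^{\beta_0z},\qquad X_j=\sum_i\psi_j(\tilde y_i)\,(e^{\beta_jz_i}-1)\,\partial_i,\qquad\psi_j(y)\in\{1,y\},\quad\beta\in\mathbb R^{\ell+1}.\tag{3}$$

A word is a sum over $\ell$ sample indices. We will isolate the part in which these indices coincide in a prescribed pattern. The result is described by the following object.

**Definition 2.** Let $e_0,\dots,e_v$ be the standard basis of $\mathbb R^{v+1}$. A *tour* of length $\ell$ consists of points $\zeta^0,\dots,\zeta^\ell$, directions $a_1,\dots,a_\ell\in[v]$ that cover $[v]$, and marks $\psi_j(y)\in\{1,y\}$. We require $\zeta^0=\zeta^\ell=e_0$ and $\zeta^j-\zeta^{j-1}\in\mathbb Re_{a_j}$. Its *weight* is the polynomial
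$$P=\prod_{j=1}^\ell\psi_j(y_{a_j})\,(K\zeta^{j-1})_{a_j}.$$

**Lemma 4 (Words express tours).** *If $P$ is the weight of a tour of length $\ell\le L$, then $J[K_{00}^eP]\in\mathcal W_\ell$ for every $e\ge0$ and every $M$.*

**Lemma 5 (Tours express diagrams).** *For every connected diagram $G$ and every $M_1$, there is a linear combination $\Theta_G$ of polynomials $K_{00}^eP$, with $P$ tour weights, such that $\Theta_G-P_G$ vanishes to order $M_1$ at $K=I$. The degree of $\Theta_G$ in the labels is at most that of $P_G$.*

It is essential that the lengths of these tours do not depend on $M$. We can therefore fix $L$ first and then make the jets as accurate as we like.

### 4.3 Optimization

Let $\mathbf J(\omega)=(JF_\omega^{(0)},\dots,JF_\omega^{(L)})$, and let $\mathcal S$ be the span of $\mathbf J(\omega)$ over all paths.

**Lemma 6 (Cancelling lower orders).** *For $\ell\le L$ and $U\in\mathcal W_\ell$, some element of $\mathcal S$ has components $0,\dots,\ell-1$ equal to zero and component $\ell$ equal to $U$.*

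The proof takes finite differences over closed paths, which need negative step sizes. The next lemma returns to a single true run. It is analogous to the existence of universal inputs for analytic control systems [25].

**Lemma 7 (One run suffices).** *There is $T=T(L,M,\sigma)$ such that, for almost every schedule, $\mathbf J(\omega_1),\dots,\mathbf J(\omega_T)$ span $\mathcal S$.*

### 4.4 Generalization

The readout has only $T$ parameters, but its features are very badly conditioned. We therefore use a leave-one-out bound that does not depend on conditioning. It is due to [20], and we include the short proof.

**Lemma 8.** *Take $N+1$ pairs $(\varphi_j,y_j)\in\mathbb R^T\times[-\Lambda,\Lambda]$. Let $\ell_j$ be the squared error on pair $j$ of the clipped least squares fit to the other pairs. Then*
$$\sum_j\ell_j\le\min_c\sum_j(c^T\varphi_j-y_j)^2+8\Lambda^2T.$$

## 5 Applications

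By Theorem 1, a sample complexity bound for the network follows from exhibiting any low-degree learner. No further analysis of training is needed. In this section $x\sim\mathcal N(0,I_d)$, and $H_j(x)$ is the normalized Hermite tensor of order $j$.

**Corollary 1 (Low-degree plus sparse, any degree).** *Fix $k\ge1$, $\delta>0$ and any polynomial $g$ on $\mathbb R^r$. Let $y=f_k(x)+g(Ux)$, where $\deg f_k\le k$, $\|f_k\|_{L^2}\le1$ and $UU^T=I_r$. Suppose that $n/d^k\to\infty$ and $d^{1+\delta}\le n\le d^{O(1)}$. Then, for a large enough constant $D$, $\mathbb ER_\mu(\hat f)\to0$.*

The dense part alone requires $\Omega(d^k)$ samples. The result of [22], on the sphere, requires $\deg g=k+1$ and regularizers built from the input distribution. For $k=1$, Corollary 1 covers every polynomial multi-index model. This includes the staircase links excluded from the two-layer result of [31].

**Corollary 2 (Many nonlinear features).** *Fix $k\ge2$, $\kappa\in(0,1)$ and $\delta,\epsilon>0$, and let $R=\lfloor d^\kappa\rfloor$. Let $A_1,\dots,A_R$ be symmetric order-$k$ tensors with $\mathcal N(0,d^{-k})$ entries. Let $V$ be a symmetric $R\times R$ matrix with $\mathcal N(0,R^{-2})$ entries. All entries are independent up to symmetry. Put*
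$$h_i=\langle A_i,H_k(x)\rangle,\qquad Q=(h^TVh-\operatorname{Tr}V)/\sqrt2,\qquad y=g(Q),$$
*where $g$ is Lipschitz and $\mathbb E[Zg(Z)]\ne0$ for $Z\sim\mathcal N(0,1)$. Let $n=\lceil d^{k+\kappa+\delta}\rceil$. For a large enough constant $D$, $\mathbb ER_\mu(\hat f)\le\epsilon$ with probability $1-o(1)$ over the target.*

This is the model of [26], and it has $\Theta(d^{k+\kappa})$ parameters. The exponent $k+\kappa$ is obtained there for a spectral method, conditionally on a recovery conjecture. Spectral recovery thresholds for a variant with diagonal $V$ are proved in [30]. Corollary 2 attains this exponent by gradient descent with one hidden layer. For comparison, the three-layer guarantee of [11] uses $\tilde O(d^4)$ samples for quadratic features, with a different class of links.

## 6 Conclusion

Read out through the checkpoints, the Taylor expansion of a two-layer network has exactly the power of the rotation-invariant constant-degree learners. This answers the question of [22] about higher-order terms, and it gives a guarantee beyond the NTK that holds for every target.

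It remains open whether the degree can grow logarithmically at polynomial width, and how small the width can be. It is also open for which targets the last iterate of standard training is as good as the readout of all checkpoints.

## A Expansion Proofs

### A.1 Statistics and Jets

Here $n\ge0$, the dimension and the numbers $\tilde y_i$ are arbitrary, and $|K_{ij}-\delta_{ij}|<1/(2L+2)$. A *statistic* is a function of such data of the form
$$U=\sum_{v=0}^L[\Psi_v].$$
Each $\Psi_v$ is required to be smooth in $K$, polynomial of degree at most $L$ in the labels, symmetric under permutations of $1,\dots,v$, and independent of $n$ and the dimension. Symmetry is no restriction, since symmetrizing does not change a bracket.

Taking $n=0,1,\dots,L$ in turn shows that $U$ determines $\Psi_0,\dots,\Psi_L$. Replacing each $\Psi_v$ by its Taylor polynomial of degree less than $M$ in $K-I$ therefore defines a linear map $U\mapsto JU$ into a finite-dimensional space. On good data, for large $d$, Taylor's theorem gives
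$$|U-JU|\lesssim n^L(d^D)^Ld^{-M/D}\le\Gamma^Ld^{-M/D}.\tag{4}$$

Let $\mathcal B$ be the Banach space of $C^L$ functions with norm $\max_{k\le L}\sup_z|\phi^{(k)}(z)|e^{-z^2/(4L+4)}$. For $\ell\le L$, consider
$$\sum_{i_1,\dots,i_\ell\in[n]}P\big((K_{i_ai_b}),(\tilde y_{i_a})\big)\ \mathbb E\prod_{a=0}^\ell\phi_a^{(k_a)}(z_{i_a}),\tag{5}$$
where $\phi_a\in\mathcal B$, $k_a\le L$, and $P$ is a polynomial of degree at most $L$ in the labels. This is a statistic. To see this, group the terms by which indices coincide. For $v$ distinct indices, the expectation is an integral over $z\in\mathbb R^{v+1}$ against a Gaussian density with covariance between $\frac12I$ and $\frac32I$. The integrand is $O(e^{\|z\|^2/4})$, so we may differentiate the density in $K$ under the integral.

Each Taylor coefficient at $K=I$ is thus an integral of the product against a polynomial times the standard Gaussian density. In particular, the jet of (5) is continuous and multilinear in $\phi_0,\dots,\phi_\ell\in\mathcal B$.

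By the product rule, a word is a finite sum of expressions (5). Its jet is therefore continuous and multilinear in $h\in\mathcal B$ and in the pairs $(\phi,\phi^\circ)\in\mathcal B^2$ that define its fields.

### A.2 Proof of Lemma 1

We have $|f-b|\le\|\sigma\|_\infty/m$. The bias update gives $\bar y-b^t=(1-\eta_t')(\bar y-b^{t-1})+O(1/m)$. Hence $\bar y-b^t=q_t+O(1/m)$, and the residual of sample $i$ at time $t$ is $\tilde y_i+q_t+O(1/m)$.

Since $s_t\eta_t=s_t-s_{t-1}$, the vectors $s_t\sqrt d\,w_r^t$ satisfy recursion (2) up to an error $O(\varepsilon n/m)$ per step. Each step of (2) is $O(1)$-Lipschitz, because $\varepsilon\Gamma\le1$. These vectors therefore stay within $O(1/m)$ of the exact solutions $\xi_r^t$ with the same initial values.

The $\xi^t_r$ are i.i.d. in $r$, and $\mathbb E\|\xi_r^t\|^2\lesssim d$. Symmetrization and the Rademacher contraction inequality give
$$\mathbb E\sup_{\|u\|\le2}\Big|\frac1m\sum_r\sigma(u^T\xi_r^t/s_t)-\mathbb E\sigma(u^T\xi^t/s_t)\Big|\lesssim\sqrt{d/m}.$$
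Sum over $t$ and apply Markov's inequality. ∎

### A.3 Proof of Lemma 2

On good data, the vector field in (2) and each of its derivatives in $\xi$ have norm $O(\Gamma)$. By the chain rule and induction on the steps, the $j$-th derivative of $\sigma(u_0^T\xi^t/s_t)$ in $\varepsilon$ is $O(\Gamma^j)$, uniformly in $\xi^0$ and $\varepsilon\in[0,1/\Gamma]$. This proves the first two bounds.

Composing a function of $\xi$ with step $j$ has the Taylor series
$$\mathsf P_j=\sum_{k\ge0}\frac{\varepsilon^k(s_j-s_{j-1})^k}{k!}\sum_{i_1,\dots,i_k}\Big(\prod_{a=1}^k(\tilde y_{i_a}+q_{j-1})\sigma'(z_{i_a}/s_{j-1})\Big)\partial_{i_1}\cdots\partial_{i_k}.$$
With $\mathsf P_\omega=\mathsf P_1\cdots\mathsf P_t$, we obtain the identity of formal power series
$$\sum_\ell\varepsilon^\ell F_\omega^{(\ell)}=\mathbb E\big[\mathsf P_\omega\,\sigma(z_0/s_t)\big].\tag{6}$$
Thus $F^{(\ell)}_\omega$ is a finite sum of expressions (5). Their factors have the form $\sigma^{(k)}(z/s_j)$, and their coefficients are polynomials in $s_j$, $1/s_j$ and $q_j$. The third bound now follows from (4).

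By Assumption 2 and Cauchy's estimates, $\sigma^{(k)}(z/s)$ is holomorphic in $s$ on a thin sector around $(0,\infty)$, and bounded there uniformly in real $z$. The integrals that define the jet are therefore analytic in the $s_j$. ∎

## B Expressivity Proofs

### B.1 Proof of Lemma 3

By the first fundamental theorem for the orthogonal group [29], an orthogonally invariant polynomial of vectors is a polynomial in their inner products. Apply this to each homogeneous part of $p$. This writes $p$ as a polynomial in inner products and labels in which every monomial involves at most $D$ samples.

Fix one monomial and set all other samples to zero. For $d>D$, the Gram matrices of the remaining vectors of norm at most one, together with their labels, fill an open set that does not depend on $d$. On that set, a polynomial of bounded degree in boundedly many variables is bounded by $d^D$. The coefficient of the monomial is therefore unique and $O(d^D)$. By uniqueness, the coefficients are invariant under permutations of the samples. So $p$ is a combination, with coefficients $d^{O(1)}$, of boundedly many diagram sums over distinct indices, in the uncentered labels.

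By inclusion–exclusion, we may pass to sums over unrestricted indices. Such a sum factors over the connected components of its graph. The components without vertex $0$ do not depend on $x$ and are at most $d^{O(1)}$ on good data, so we absorb them into the coefficient.

In the remaining component, substitute $y_i=\tilde y_i+\bar y$ and absorb the powers of $\bar y$. Then group the terms by which indices coincide. This identifies vertices, which preserves connectivity. ∎

### B.2 Proof of Lemma 4

Let $W(\beta)$ be the word (3) with the marks of the tour. For any vector $w$,
$$X_je^{w^T\xi}=\sum_i\psi_j(\tilde y_i)\,(u_i^Tw)\Big(e^{(w+\beta_ju_i)^T\xi}-e^{w^T\xi}\Big),\qquad\mathbb Ee^{w^T\xi}=e^{\|w\|^2/2}.$$
Start from $w=\beta_0u_0$ and apply $X_1,\dots,X_\ell$ in order. Let $S\subseteq[\ell]$ be the set of steps at which the first exponential is chosen. Let $\pi$ be the partition of $[\ell]$ that records which sample indices coincide. This decomposes the word as
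$$W(\beta)=\sum_{S,\pi}(-1)^{\ell-|S|}\,W_{S,\pi}(\beta).$$

Each $W_{S,\pi}(\beta)$ is the bracket of a polynomial in $(\beta,K,y)$ multiplied by $\exp(\zeta^TK\zeta/2)$. Here $\zeta_0=\beta_0$, and $\zeta_B=\sum_{j\in B\cap S}\beta_j$ for each block $B$ of $\pi$. Hence
$$JW_{S,\pi}(\beta)=e^{q_{S,\pi}(\beta)/2}\,p_{S,\pi}(\beta),\qquad q_{S,\pi}(\beta)=\beta_0^2+\sum_{B\in\pi}\Big(\sum_{j\in B\cap S}\beta_j\Big)^2,$$
where $p_{S,\pi}$ is a polynomial with values in the space of jets. The form $q_{[\ell],\pi}$ arises from no other pair, because its diagonal determines $S=[\ell]$ and its cross terms then determine $\pi$.

Exponentials of distinct quadratic forms are linearly independent over the polynomials. Indeed, along a generic ray the forms take distinct values and no nonzero polynomial coefficient vanishes identically, so one term dominates at infinity.

Now let a linear functional vanish on $\mathcal W_\ell$. It vanishes on $JW(\beta)$ for all $\beta$, and hence on $p_{[\ell],\pi}(\beta)$ for all $\beta$ and $\pi$. Therefore $JW_{[\ell],\pi}(\beta)\in\mathcal W_\ell$.

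Take for $\pi$ the partition given by the directions $a_j$. For $\tau\in\mathbb R$, take $\beta_0=\tau$ and $\beta_j=\tau(\zeta^j-\zeta^{j-1})_{a_j}$. After $j$ steps the vector $w$ equals $\tau\sum_b\zeta^j_bu_{i_b}$. Since the tour returns to $e_0$,
$$W_{[\ell],\pi}(\beta)=\tau^\ell\big[P\,e^{\tau^2K_{00}/2}\big].$$
Its jet lies in $\mathcal W_\ell$ for every $\tau$. So does the Taylor coefficient of $\tau^{\ell+2e}$, which is $J[K_{00}^eP]/(2^ee!)$. ∎

### B.3 Proof of Lemma 5

If $v=0$, use the empty tour, whose weight is $1$. Otherwise, number the vertices so that each $a\ge1$ has a neighbour $p(a)<a$. Then
$$P_G=Q(K)\prod_ay_a^{k_a}\prod_aK_{a,p(a)}$$
for a monomial $Q$. Let $\mathcal I$ be the span of the polynomials $K_{00}^eP$ over all tours in $\mathbb R^{v+1}$.

**A base tour.** For each $a\in[v]$, choose $\nu^a\in\mathbb R^{v+1}$ with $\nu_0^a=1$, with $\nu_b^a\ne0$ for $b<a$, and with $\nu_b^a=0$ for $b\ge a$. Start at $e_0$. For $a=1,\dots,v$, first move coordinates $1,\dots,a-1$ one at a time to reach $\nu^a$, and then move coordinate $a$ from $0$ to $1$. At the end, return coordinates $1,\dots,v$ to zero one at a time. All marks are $1$.

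Exactly $v$ moves start from a zero coordinate, and their factors are $(K\nu^a)_a$. The factor of every other move is nonzero at $K=I$. The weight is therefore
$$P=Y(K)\prod_a(K\nu^a)_a,\qquad Y(I)\ne0.$$

**Inserting null moves.** At any visited point $\zeta$ we may insert any number of moves of length zero, in any direction $a\in[v]$. Each multiplies the weight by $(K\zeta)_a$ or by $y_a(K\zeta)_a$, according to its mark. The visited points span $\mathbb R^{v+1}$. Hence $\mathcal I$ contains $P$ times every polynomial in the variables $K_{ab}$ and $y_aK_{aa}$. The powers of $K_{00}$ come from the definition of $\mathcal I$.

**Removing the extra factors.** Let $Y^-$ be the Taylor polynomial of degree less than $M_1$ of $\big(Y\prod_aK_{aa}^{k_a}\big)^{-1}$ at $K=I$. Then $P\,Y^-Q\prod_a(y_aK_{aa})^{k_a}$ lies in $\mathcal I$, and it agrees to order $M_1$ with
$$Q(K)\prod_ay_a^{k_a}\prod_a(K\nu^a)_a.$$
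This expression is linear in each $\nu^a$. The vectors $\nu^a$ are chosen independently, and the admissible choices of $\nu^a$ span $\operatorname{span}(e_0,\dots,e_{a-1})$. A linear combination therefore replaces each $\nu^a$ by $e_{p(a)}$, which gives $P_G$. ∎

## C Optimization Proofs

A path is *closed* if it ends at $(1,1)$. A closed path $\pi$ can be followed by any path $\omega$, and $\mathsf P_{\pi\omega}=\mathsf P_\pi\mathsf P_\omega$. Also, $\mathsf P_\pi-I$ is divisible by $\varepsilon$.

### C.1 Proof of Lemma 6

Consider the elements of $\mathcal S$ whose components $0,\dots,\ell-1$ vanish, and let $\mathcal S_\ell$ be the set of their $\ell$-th components. This is a finite-dimensional vector space, so it is closed.

The closed path $\pi=((1,1),(s,q),(1,1))$ has $\mathsf P_\pi=I+\varepsilon(s-1)X_{s,q}+O(\varepsilon^2)$, where
$$X_{s,q}=\sum_i\big((\tilde y_i+1)\sigma'(z_i)-(\tilde y_i+q)\sigma'(z_i/s)\big)\partial_i.$$
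Take $\ell$ such paths $\pi_1,\dots,\pi_\ell$, each with $s\ne1$, and a one-step path $\omega$ ending at $(s_*,1)$. By (6),
$$\mathbb E\big[(\mathsf P_{\pi_\ell}-I)\cdots(\mathsf P_{\pi_1}-I)\,\mathsf P_\omega\,\sigma(z_0/s_*)\big]$$
is a signed sum of the series of $2^\ell$ paths. Its coefficients below order $\ell$ vanish. Its coefficient of order $\ell$ is a nonzero multiple of the word with the corresponding fields $X_{s,q}$ and with $h=\sigma(\cdot/s_*)$.

So $\mathcal S_\ell$ contains the jets of all these words. By Appendix A.1, we may replace each field, and $h$, by any element of the corresponding closed span in $\mathcal B^2$ or $\mathcal B$. It remains to show that these spans contain the choices in (3).

Subtract $X_{s,q}$ from $X_{s',q}$ and let $s'\to\infty$. This gives the field
$$\sum_i(\tilde y_i+q)\big(\sigma'(\rho z_i)-\sigma'(0)\big)\partial_i,\qquad\rho=1/s.$$
Using two values of $q$ separates the part with labels from the part without. All derivatives of $\sigma$ are bounded on $\mathbb R$, so as $\rho\to0$,
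$$\rho^{-k}\Big(\sigma'(\rho z)-\sum_{j<k}\frac{\sigma^{(j+1)}(0)}{j!}\rho^jz^j\Big)\longrightarrow\frac{\sigma^{(k+1)}(0)}{k!}z^k\quad\text{in }\mathcal B.$$
By Assumption 2 and induction on $k$, we obtain $z^k$ for all $k\ge1$, with or without labels. We then obtain $e^{\beta z}-1$, whose Taylor series converges in $\mathcal B$. In the same way, the closed span of the functions $\sigma(\rho z)$ contains $e^{\beta z}$. Thus $\mathcal W_\ell\subseteq\mathcal S_\ell$. ∎

### C.2 Proof of Lemma 7

We first show that, for any path $\omega$, the vectors $\mathbf J$ of its extensions span $\mathcal S$. Extend $\omega$ by one step to a closed path $\pi$, and let $\omega'$ be any path. Since $(\mathsf P_\pi-I)^{L+1}$ is divisible by $\varepsilon^{L+1}$, identity (6) gives
$$\sum_{k=0}^{L+1}(-1)^k\binom{L+1}k\mathbf J(\pi^k\omega')=0.$$
For $k\ge1$ the path $\pi^k\omega'$ extends $\omega$. So $\mathbf J(\omega')$ is in the span of the extensions, as claimed.

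If the prefixes of a path span a proper subspace of $\mathcal S$, we can therefore extend the path so that this span grows. After at most $\dim\mathcal S$ extensions we reach a path, of some length $T$, whose prefixes span $\mathcal S$.

Write the vectors $\mathbf J$ of the prefixes of a general path of length $T$ in a basis of $\mathcal S$. Some minor of size $\dim\mathcal S$ is nonzero at the path just constructed. By Lemma 2, this minor is analytic on the connected set $(0,\infty)^{2T}$, so its zero set has measure zero. Finally, the map from schedules to paths is a diffeomorphism of $(0,1)^{2T}$ onto an open subset of $(0,\infty)^{2T}$. ∎

## D Generalization Proofs

**Proof of Lemma 8.** Let $r_j$ be the residuals of the least squares fit to all $N+1$ pairs. Let $h_j\in[0,1]$ be the leverages, so that $\sum_jh_j\le T$. If $h_j<1$, the leave-one-out residual is $r_j/(1-h_j)$, and clipping does not increase it. Thus $(1-h_j)^2\ell_j\le r_j^2$, which also holds when $h_j=1$. Since $\ell_j\le4\Lambda^2$, we get $\ell_j\le r_j^2+2h_j\ell_j\le r_j^2+8\Lambda^2h_j$. Sum over $j$. ∎

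## E Proofs of Theorems 1 and 2

### E.1 Proof of Theorem 2

We choose the constants in the following order.

1. Take $A$ and $\mathcal G$ from Lemma 3.
2. Choose $M_1$ with $\Gamma^Dd^{-M_1/D}\le d^{-A-2}$, and take $\Theta_G$ from Lemma 5. Then $|[\Theta_G]-[P_G]|\lesssim d^{-A-2}$ on good data.
3. Let $L$ bound the lengths of the finitely many tours in the $\Theta_G$.
4. Set $\varepsilon=d^{-A-2}\Gamma^{-L-1}$. This defines $C_0$.
5. Choose $M$ larger than the degree of every term $K_{00}^eP$ in the $\Theta_G$, and such that $\varepsilon^{-L}\Gamma^Ld^{-M/D}\le d^{-A-2}$.
6. Take $T$ from Lemma 7. Choose $C$ so that $m\ge d^C$ implies $\varepsilon^{-L}d^{3/2}m^{-1/2}\le d^{-A-2}$.

Fix a schedule as in Lemma 7, and work on the event of Lemma 1.

**(a)** Let $U=[K_{00}^eP]$ be a term of some $[\Theta_G]$, with tour length $\ell$. Then $U=JU\in\mathcal W_\ell$ by Lemma 4. By Lemmas 6 and 7, there is $a\in\mathbb R^T$, independent of $d$, $n$ and the data, such that
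$$\sum_ta_tJF^{(j)}_{\omega_t}=0\quad(j<\ell),\qquad\sum_ta_tJF^{(\ell)}_{\omega_t}=U.$$
Lemmas 1 and 2 then give, on good data,
$$\Big|\varepsilon^{-\ell}\sum_ta_tg_t(x)-U\Big|\lesssim\varepsilon^{-L}d^{3/2}m^{-1/2}+\varepsilon^{-L}\Gamma^Ld^{-M/D}+\varepsilon\Gamma^{L+1}\lesssim d^{-A-2}.$$
The three terms come from the finite width, the jets of order at most $\ell$, and the orders above $\ell$.

Sum these approximations over the terms of each $\Theta_G$, and then over $G$ with the coefficients $\gamma_G$. The total error is $O(d^{-2})$, and $\|c\|\lesssim d^A\varepsilon^{-L}$. For large $d$ this gives (1) and $\|c\|\le d^C$.

**(b)** Apply Lemma 2 with new orders $L'\ge B+1$ and $M'$, where $\Gamma^{L'}d^{-M'/D}\le d^{-B-2}$. Put
$$p=\sum_tc_t\sum_{\ell\le L'}\varepsilon^\ell JF^{(\ell)}_{\omega_t}.$$
This is an invariant polynomial of bounded degree, of size $d^{O(1)}$ on the unit balls, so it lies in $\mathcal P^{\rm inv}_{D'}$ for large $D'$. By Lemmas 1 and 2, the error in (1) is $O(d^{-2}+d^{B+3/2}m^{-1/2})$. This is at most $1/d$ for large $D'$ and $d$. ∎

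### E.2 Proof of Theorem 1

Write $y^\Lambda$ for the clipped label, so that $\|y-y^\Lambda\|_{L^2}\le\sqrt D/\Lambda$. Consider the $N$ held-out samples together with one test sample. Let $E$ be the event that Theorem 2(a) holds and that all $N+1$ inputs are good for $\mathcal D$. By Assumption 1, Markov's inequality for the labels, and a union bound, $\mathbb P(E^c)\lesssim1/d$.

Given $\mathcal D$, choose $p\in\mathcal P_D^{\rm inv}$ within $1/d$ of the infimum. Since $0\in\mathcal P_D^{\rm inv}$, we have $R_\mu(p)\lesssim1$. Given $\mathcal D$ and $W^0$, the $N+1$ samples are i.i.d., so the expected test loss equals the expected average leave-one-out loss. On $E$ we bound this average by Lemma 8 and (1). Off $E$ we bound it by $4\Lambda^2$. Therefore
$$\mathbb E(\hat f(x)-y^\Lambda)^2\le\mathbb E\big(|p(\mathcal D;x)-y^\Lambda|+1/d\big)^2+\frac{8\Lambda^2T}{N+1}+O\Big(\frac{\Lambda^2}d\Big).$$
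Both sides are $O(1)$, so replacing $y^\Lambda$ by $y$ changes each by $O(1/\Lambda)$. This proves the first inequality.

For the second, take any $p\in\mathcal P_D$ and average it over orthogonal maps and permutations of the samples. The average $\bar p$ lies in $\mathcal P^{\rm inv}_D$. By Jensen's inequality, $\mathbb E_{\mathcal D}R_\mu(\bar p)\le\mathbb E_O\mathbb E_{\mathcal D\sim\mu_O^n}R_{\mu_O}(p)$. ∎

## F Application Proofs

### F.1 Preliminaries

We use standard facts about Gaussian polynomials [23]. First, $\|\langle A,H_j\rangle\|_{L^2}=\|\operatorname{Sym}A\|_F$. Second, $\|\mathbb E[\psi\otimes H_j]\|_F\le\|\psi\|_{L^2}$ for vector-valued $\psi$. Third, all $L^q$ norms of a bounded-degree polynomial are equivalent, with constants independent of the dimension (hypercontractivity). We view $H_{2j}$ as a symmetric $d^j\times d^j$ matrix, and $\psi\otimes H_{2j}$ as a matrix with $d^j$ columns.

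**Lemma 9.** *Let $\psi(x)$ take values in a Euclidean space of dimension $d^{O(1)}$, with $\mathbb E\|\psi\|^q=O_q(1)$ for all $q$. If $d^j\le n\le d^{O(1)}$, then with probability $1-o(1)$,*
$$\Big\|\frac1n\sum_i\psi(x_i)\otimes H_{2j}(x_i)-\mathbb E[\psi\otimes H_{2j}]\Big\|_{op}\le d^{o(1)}\sqrt{d^j/n}.$$

*Proof.* For independent centered matrices $Z_i$ of size $d^{O(1)}$ with sum $Z$, the main theorem of [27] states that
$$\mathbb E\|Z\|_{op}^2\lesssim\log d\cdot\max\big(\|\mathbb EZZ^T\|_{op},\|\mathbb EZ^TZ\|_{op}\big)+\log^2d\cdot\mathbb E\max_i\|Z_i\|_{op}^2.$$
Put $Y=\psi\otimes H_{2j}$. For any vector $b$ we have $\mathbb E\|H_{2j}b\|^2\le d^j\|b\|^2$. Also, $\|Yb\|=\|\psi\|\|H_{2j}b\|$. For $a=\sum_le_l\otimes a_l$, we have $\|Y^Ta\|^2\le\|\psi\|^2\sum_l\|H_{2j}a_l\|^2$. By Cauchy–Schwarz and hypercontractivity, both $\mathbb EY^TY$ and $\mathbb EYY^T$ have norm $O(d^j)$.

Finally, $\|Y\|_F$ has $L^q$ norm $O_q(d^j)$ for every $q$. Its maximum over $n$ samples therefore has $L^2$ norm at most $d^{j+o(1)}$. Apply Markov's inequality. ∎

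Write $B^{[q]}=B(B^TB)^q$.

**Lemma 10.** *Let $0<\theta\le1$. Let $B$ have at most $d^j$ columns, with $\|B\|_F\lesssim1$ and $\|B\|_{op}\lesssim\theta$. For fixed $q\ge1$, we have $\theta^{-2q}\|(B+\Delta)^{[q]}-B^{[q]}\|_F\to0$ in each of the following cases:*

1. *$\|\Delta\|_F=o(1)$ and $\|\Delta\|_{op}\lesssim\theta$;*
2. *$\|\Delta\|_F\lesssim1$ and $\|\Delta\|_{op}=o(\theta)$;*
3. *$\|\Delta\|_{op}\le\theta d^{-\delta'}$ and $q\ge j/\delta'$, for a fixed $\delta'>0$.*

*Proof.* Expand the difference into products of $2q+1$ factors, each product containing $\Delta$. Bound one factor in Frobenius norm and the others in operator norm. In case 1, choose a factor $\Delta$ for the Frobenius norm. In cases 2 and 3, choose a factor $B$ if there is one. The remaining term $\Delta^{[q]}$ is $o(\theta^{2q})$ in case 2. In case 3 it is at most $d^{j/2}(\theta d^{-\delta'})^{2q+1}=o(\theta^{2q})$. ∎

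### F.2 Proof of Corollary 1

We give a constant-degree version of the iterative subspace search of [5, 7]. Split the training set into $r+2$ nearly equal batches, and use a fresh batch at each stage. Call a tensor of bounded Frobenius norm *estimable* if some orthogonally equivariant polynomial of the data, of bounded degree and with polynomially bounded coefficients, converges to it in Frobenius norm in probability. Linear combinations and matrix products of estimable tensors are estimable.

**The dense part.** For $j\le k$, the empirical mean of $yH_j(x)$ estimates $T_j=\mathbb E[yH_j]$ with mean squared error $O(d^j/n)=o(1)$. Moreover,
$$y-\sum_{j\le k}\langle T_j,H_j(x)\rangle=g_+(Ux),$$
where $g_+$ is the part of $g$ of Hermite degree above $k$.

**Enlarging the subspace.** Suppose that the projector $\Pi$ onto $U^TE$ is estimable for a fixed subspace $E\subseteq\mathbb R^r$. Initially $E=\{0\}$. Write $z=(z',z'')\in E\oplus E^\perp$, and suppose that $g_+$ depends on $z''$.

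Pick $z'$ such that $g_+(z',\cdot)$ is nonconstant, and hence unbounded. Tilt the Gaussian measure on $E^\perp$ by $g_+(z',\cdot)^{2l}$. As $l\to\infty$, the tilted probability of any fixed ball tends to zero. So for some $l$,
$$z'\mapsto\mathbb E_{z''}\big[g_+(z',z'')^{2l}(\|z''\|^2-\dim E^\perp)\big]$$
is a nonzero polynomial. It therefore has nonzero Gaussian correlation with $z'^{\otimes e}$ for some $e\ge0$. Put
$$\psi(x)=g_+(Ux)^{2l}(\Pi x)^{\otimes e},\qquad B=\mathbb E[\psi\otimes H_2].$$
Since $\psi$ depends only on $Ux$, the matrix $B$ vanishes on $\ker U$, and in the coordinates given by $U$ it does not depend on $d$. By the choice of $l$ and $e$, it does not vanish on $U^TE^\perp$.

Define $\hat\psi$ by substituting the estimates of $\Pi$ and of $T_0,\dots,T_k$. By hypercontractivity, with probability $1-o(1)$ it has bounded moments and $\|\hat\psi-\psi\|_{L^2}=o(1)$. By Lemma 9, the mean of $\hat\psi\otimes H_2$ over a fresh batch equals $B+\Delta_1+\Delta_2$, where $\|\Delta_1\|_F=o(1)$ and $\|\Delta_2\|_{op}\le d^{-\delta/3}$. Lemma 10 with $\theta=1$ shows that $B^{[q]}$ is estimable for $q\ge3/\delta$.

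The matrix $\Pi+(B^{[q]})^TB^{[q]}$ is thus estimable. Its range is $U^TE'$ for a fixed subspace $E'\supsetneq E$, and its nonzero eigenvalues do not depend on $d$. The projector onto its range is a fixed polynomial in it with no constant term, so this projector is estimable too.

**The sparse part.** After at most $r$ rounds, $g_+(Ux)$ depends only on $\Pi x$. Then $T_j=\Pi^{\otimes j}T_j$ for $k<j\le\deg g$. We estimate $T_j$ by the mean of $y\,\hat\Pi^{\otimes j}H_j(x)$ over a fresh batch. Given $\hat\Pi$, the bias is $o(1)$ and the variance is $O(\|\hat\Pi\|_F^{2j}/n)=o(1)$.

Hence $p=\sum_j\langle\hat T_j,H_j(x)\rangle$ has $R_\mu(p)\to0$ in probability. This error is a nonnegative bounded-degree polynomial of the Gaussian training inputs. By hypercontractivity and the Paley–Zygmund inequality, it exceeds half its mean with probability bounded below, so its mean also tends to zero.

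The polynomial $p$ is orthogonally invariant and lies in $\mathcal P_D$ for large $D$. Thus $\mathrm{LD}_D(\mu,n)\to0$, and Theorem 1 applies. ∎

### F.3 Proof of Corollary 2

Put $\theta=R^{-1/2}$. Rotating the index $i$ preserves the law of $(A_i)$, so we may assume that $V=\operatorname{diag}(c_i)$, independent of the $A_i$. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. The following hold with probability $1-o(1)$.

- We have $\max_i|c_i|\lesssim\theta$, $\sum_ic_i^2=1+o(1)$ and $|\sum_ic_i|\le1$.
- The Gram matrix of the $A_i$ is $I+o(1)$ in Frobenius norm, since its mean squared deviation is $O(R^2/d^k)$.
- Every flattening of every $A_i$ has operator norm $O(d^{-1/2})$. Indeed, it is a sum of $k!$ matrices with at most $d^{k-1}$ rows and columns, each with independent Gaussian entries of variance at most $d^{-k}$. This bound also holds in $L^4$.

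**The leading part of $Q$.** Let $\gamma=\binom{2k}k^{1/2}$ and $S=\sum_ic_iA_i\otimes A_i$. The product formula [23] gives $h_i^2-1=\gamma\langle A_i\otimes A_i,H_{2k}\rangle+Y_i$. The Hermite tensors of $Y_i$ are $\|A_i\|_F^2-1$ and multiples of the symmetrized partial contractions of $A_i$ with itself. So the $Y_i$ are i.i.d. random elements of $L^2$ with $\mathbb E\|Y_i\|_{L^2}^2\lesssim1/d$, and
$$\mathbb E_A\Big\|\sum_ic_iY_i\Big\|_{L^2}^2\lesssim\frac{(\sum_ic_i)^2+\sum_ic_i^2}{d}.$$
Since $R=o(d)$, the function $Q_0=\frac\gamma{\sqrt2}\langle S,H_{2k}\rangle$ satisfies $\|Q-Q_0\|_{L^2}=o(\theta)$ with probability $1-o(1)$.

**Flattenings of $S$.** There are three cases.

- If neither factor of $A_i\otimes A_i$ is split, the flattening is $S$ itself as a $d^k\times d^k$ matrix. It has rank at most $R$ and norm $O(\theta)$.
- If exactly one factor is split, the Gram bound gives norm $O\big((\sum_ic_i^2/d)^{1/2}\big)=o(\theta)$.
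- If both are split, the triangle inequality gives norm $O(\sum_i|c_i|/d)=O(\sqrt R/d)=o(\theta)$.

So all flattenings of $\bar S=\operatorname{Sym}S$ have norm $O(\theta)$. As a square matrix, $\bar S=2\gamma^{-2}S+\Delta_1$ with $\|\Delta_1\|_F\lesssim1$ and $\|\Delta_1\|_{op}=o(\theta)$. The nuclear norm of $S$ is $O(1/\theta)$, so $\|Q_0\|_{L^2}^2=\frac{\gamma^2}2\langle S,\bar S\rangle=1+o(1)$.

**The link.** We use an approximate Stein identity, as in [23, 28]. Let $F=\langle B,H_{2k}\rangle$ with $B$ symmetric and $\|B\|_F\lesssim1$. Every partial contraction of $\bar S$ with $B$ has Frobenius norm $O(\theta)$. The product formula therefore gives $\operatorname{Var}(\nabla Q_0^T\nabla F)\lesssim\theta^2$. For Lipschitz $\phi$, Gaussian integration by parts yields
$$\mathbb E[\phi(Q_0)F]=\frac1{2k}\mathbb E\big[\phi'(Q_0)\nabla Q_0^T\nabla F\big]=\mathbb E[\phi'(Q_0)]\,\mathbb E[Q_0F]+O(\theta\|\phi'\|_\infty).$$
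Take $F=Q_0$. By Stein's method, $Q_0$ converges in law to $Z$, and $\nu:=\mathbb Eg'(Q_0)\to\mathbb E[Zg(Z)]\ne0$. Taking $\phi=g$ and a general $F$ then gives
$$\mathbb E[yH_{2k}]=\nu'S+\tfrac{\nu\gamma}{\sqrt2}\Delta_1+\Delta_2,\qquad\nu'=\sqrt2\,\nu/\gamma,\quad\|\Delta_2\|_F\lesssim\theta.$$

**The learner.** Let $\hat B=\frac1n\sum_iy_iH_{2k}(x_i)$. By Lemma 9, $\|\hat B-\mathbb E[yH_{2k}]\|_{op}\le\theta d^{-\delta/3}$ with probability $1-o(1)$. Three applications of Lemma 10 show that, for each fixed $q\ge3k/\delta$,
$$\theta^{-2q}\big\|\hat B^{2q+1}-(\nu'S)^{2q+1}\big\|_F\to0.$$

The eigenvalues of $\nu'S/\theta$ lie in a fixed interval. Given $\tau>0$, the Stone–Weierstrass theorem provides a combination $\chi$ of these odd powers with $|\chi(t)-t|\le\tau$ on that interval. Since $S$ has rank at most $R$,
$$\|\theta\chi(\hat B/\theta)-\nu'S\|_F\le\theta\tau\sqrt R+o(1)=\tau+o(1).$$
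Thus $\hat Q=\frac{\gamma}{\sqrt2\nu'}\langle\theta\chi(\hat B/\theta),H_{2k}(x)\rangle$ satisfies $\|\hat Q-Q\|_{L^2}\lesssim\tau+o(1)$.

Choose a polynomial $\tilde g$ with $\|\tilde g(Z)-g(Z)\|_{L^2}\le\sqrt\epsilon/4$. By convergence in law and bounded moments, the same bound holds for $Q$ up to $o(1)$. Next choose $\tau$ so small that hypercontractivity gives $\|\tilde g(\hat Q)-\tilde g(Q)\|_{L^2}\le\sqrt\epsilon/4$.

Then $p=\tilde g(\hat Q)$ lies in $\mathcal P_D^{\rm inv}$ for large $D$, and $R_\mu(p)\le\epsilon/2$ with probability $1-o(1)$. On the remaining event we compare with $p=0$, whose error is $O(1)$. The first inequality of Theorem 1 completes the proof. ∎
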